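# Sparse Adaptive Filtering in Sublinear Time: Lasso and Greedy Algorithms, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adaptive filter with $N$ taps trades the number $R$ of operations per sample against the number $T$ of samples needed for convergence. Coordinate and block methods for sparse systems have $RT$ at least of order $N$. We give two randomized FIR algorithms for which $RT^2\approx N$ suffices when $T\le\sqrt N$. The first works for all input and desired signals bounded by one. For fixed accuracy, its expected mean square error approaches that of the best filter of unit $\ell_1$ norm with $R=N^{o(1)}(1+N/T^2)$, provided $T$ exceeds a threshold $N^{o(1)}$. The second solves the sparse least-squares (LS) problem for well conditioned inputs. For white Gaussian input, $s$ nonzero taps and noise variance $\sigma^2$, its squared coefficient error is $\sigma^2s\,(1/T+N/(RT^2))$, up to logarithmic factors and a negligible term, once $T$ and $R$ exceed $s$ and $s(1+N/T^2)$ by logarithmic factors. We prove matching lower bounds for filters whose stored values each depend on $O(T)$ consecutive input samples. With unrestricted memory, the Strong Exponential Time Hypothesis implies that the cost $N/T^2$ of sparse LS cannot be reduced by a power of $N$.**

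***Index Terms*—adaptive algorithms, sparse filters, randomization, sublinear complexity, lower bounds**

## I. Introduction

Long filters with few significant taps appear in echo cancellation and channel identification. Sparsity shortens their convergence time from about $N$ samples to a number that grows only with $\log N$. It has been much harder to make sparsity shorten the computation, since the search for the significant taps seems to involve all $N$ positions.

Onose and Dumitrescu [1] made this trade-off tunable. Their filters take a prescribed number of random coordinate steps per sample and adapt the probabilities of the coordinates just visited. They prove asymptotic convergence for the LS and lasso criteria, and study the trade-off by simulation. A newly active tap is noticed only when it is drawn, so the product of the cost $R$ and the convergence time $T$ is at least of order $N$. The same holds for exponentiated gradient [2], for sparse RLS algorithms [3], [4] and for regression from randomly observed attributes [5]. Partitioned frequency-domain filters [6] divide the cost by the frame length, but update only once per frame.

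In this paper we show that the shift structure of an FIR filter allows $RT^2\approx N$. Our first algorithm belongs to the lasso class. At fixed accuracy, it needs $N^{o(1)}$ operations per sample to compete, within $\sqrt N$ samples, with every filter of unit $\ell_1$ norm. The signals need only be bounded. The second algorithm is greedy and assumes a well conditioned input. For white Gaussian input, it attains the best error possible for a given budget, up to logarithmic factors, among filters that store the past input in local pieces.

Two features of the first algorithm appear to be new. The probabilities of *all* groups of taps are updated from one random frequency bin. Also, a multiscale predictor removes spectral peaks from the residual, which lets us drop all assumptions on the input spectrum.

Earlier work has used decimation to locate echoes cheaply [7], [8], and folding to find the shift of a random code [9], [10]. Closest to our work is [11]: after a sketch of a random binary string of length $N$ is stored, the near matches of a pattern of length $T$ are found in time about $N/T$, plus about $T$ per match. Thus the search cost $N/T$ is known for a single pattern. To our knowledge, it was not known for sparse LS or for prediction of arbitrary signals, and the optimal error under an operation budget had not been determined.

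We borrow several tools: unconstrained frequency-domain filters [12], multiplicative updates from sampled inner products [13], sparse Fourier transforms [14], [15] and the analysis of hard thresholding with enlarged support [16]. The use of a smooth norm to design a predictor follows [17], [18].

Section II states the problems. Section III gives the algorithms and their convergence results, and Section IV the lower bounds. The proofs are in the Appendices.

## II. Problem formulation

The real input is $u_t$ and the desired signal is $y_t$. A filter $\boldsymbol h\in\mathbb R^N$ has output $(h*u)_t=\sum_{j=0}^{N-1}h_ju_{t-j}$. It is $s$-sparse if it has at most $s$ nonzero taps.

We denote by $R$ the worst-case number of operations per sample. In Section III, real arithmetic, elementary functions, comparisons, memory accesses and random draws have unit cost. All work on the past input is included in $R$.

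We study two problems. In *prediction*, the filter outputs $\hat y_t$ after seeing $u_t$ and before seeing $y_t$. Its error over $T$ samples is compared with that of the lasso solution in constrained form,

$$\min_{\|\boldsymbol h\|_1\le1}\ \frac1T\sum_t\big(y_t-(h*u)_t\big)^2. \tag{1}$$

In *sparse LS*, the filter outputs coefficients. For the samples $fT,\dots,fT+T-1$, put $A_{ij}=u_{fT+i-j}/\sqrt T$, $b_i=y_{fT+i}/\sqrt T$ and

$$J(\boldsymbol x)=\tfrac12\|\boldsymbol b-\boldsymbol A\boldsymbol x\|^2,\qquad J_s=\min_{\boldsymbol x\ s\text{-sparse}}J(\boldsymbol x). \tag{2}$$

We want a sparse $\boldsymbol x$ for which $J(\boldsymbol x)$ is not much larger than $J_s$.

## III. Sublinear algorithms

### A. Principle form

Let $B$ be a power of two, $2\le B\le N$, and put $M=2B$, $\zeta=e^{2\pi\mathrm i/M}$. Frame $f$ consists of the times $fB+i$, $0\le i<B$. Block $a$ consists of the lags $aB+l$, $0\le l<B$. There are $n=\lceil N/B\rceil$ blocks.

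We store the $M$-point DFT $U_g$ of the input in frames $g-1$ and $g$. This costs $O(\log B)$ per sample. For a vector $\boldsymbol r$ indexed by frame $f$, let $\hat r$ be the DFT of $\boldsymbol r$ preceded by $B$ zeros. Write $\operatorname{av}$ for the average over $\omega\in\mathbb Z_M$. The overlap-save identity is

$$\sum_{i=0}^{B-1}r_i\,u_{fB+i-aB-l}=\operatorname{av}\,\hat r(\omega)\overline{U_{f-a}(\omega)}\,\zeta^{\omega l},\qquad 0\le l<B. \tag{3}$$

Both algorithms search the blocks by reading only a few bins of each $U_{f-a}$. This takes about $N/B$ operations per frame, hence $N/B^2$ per sample.

### B. Adapting the probabilities

The lasso algorithm restarts every $T=2mB$ samples; we call such an interval an epoch. Two independent copies serve the even and the odd frames. Each copy therefore has an idle frame for its computations. We describe one copy, and $f,f'$ range over its $m$ frames in the epoch. Its residual in frame $f$ is $\boldsymbol r_f=\boldsymbol y_f-\hat{\boldsymbol y}_f$.

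Probabilities are assigned to at most $5N$ *atoms*. Atom $e$ has an output $\boldsymbol o_{f,e}\in\mathbb R^B$. The $4B$ short atoms have outputs $\pm u_{t-j}$, $0\le j<2B$. In addition, each block $a\ge2$ has an atom with frequency response

$$H_{f,a}=\frac{G_{f,a}}{\sqrt{|G_{f,a}|^2+\theta^2}},\qquad G_{f,a}=\sum_{f'<f}\hat r_{f'}\overline{U_{f'-a}}. \tag{4}$$

Its output is the real part of the last $B$ entries of the inverse DFT of $H_{f,a}U_{f-a}$. This uses no data later than frame $f-2$.

The gain of an atom is $\gamma_{f,e}=\boldsymbol r_f^T\boldsymbol o_{f,e}$. For short atoms we compute it by (3) and put $\tilde\gamma_{f,e}=\gamma_{f,e}$. For the others, we draw one bin $\omega$ with probability $|\hat r_f(\omega)|^2/(M\|\boldsymbol r_f\|^2)$ and put, for all $a$,

$$\tilde\gamma_{f,a}=\|\boldsymbol r_f\|^2\operatorname{Re}\frac{H_{f,a}(\omega)U_{f-a}(\omega)}{\hat r_f(\omega)}. \tag{5}$$

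If $\boldsymbol r_f=0$, the estimates are zero. The probabilities start uniform and evolve as

$$\pi_{f+2,e}\ \propto\ \pi_{f,e}\big(1+\eta\tilde\gamma_{f,e}+\eta^2\tilde\gamma_{f,e}^2\big). \tag{6}$$

### C. Flattening the residual spectrum

The rule (4) learns each bin separately. It fails if the residual is concentrated on new frequencies in every frame. However, such a residual can be predicted from its own past.

Let $p=2\log_2M$. For a finitely supported real sequence $S$ with Fourier transform $\mathcal FS(\varphi)=\sum_tS_te^{-\mathrm i\varphi t}$, define

$$\Phi(S)=\Big(\frac1{2\pi}\int_0^{2\pi}|\mathcal FS|^p\,d\varphi\Big)^{2/p}.$$

Its gradient is zero at $S=0$. Elsewhere it is

$$[\nabla\Phi(S)]_t=\frac{\Phi(S)^{1-p/2}}{\pi}\int_0^{2\pi}|\mathcal FS|^{p-2}\,\mathcal FS\;e^{\mathrm i\varphi t}\,d\varphi. \tag{7}$$

Take $B=\beta^d$, with $\beta$ a power of two. Split the frame recursively into $\beta$ equal children, so that an interval of level $\ell$ has length $\beta^\ell$. Consider the interval of level $\ell$ containing $t$, and its child containing $t$. Let $S_{t,\ell}$ be the residual restricted to the children lying $2,4,6,\dots$ positions before that child. We put

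$$c_t=2\sum_{\ell=1}^d(2p)^{d-\ell}\,[\nabla\Phi(S_{t,\ell})]_t. \tag{8}$$

This value depends only on past residuals.

### D. An algorithm for the lasso criterion

Put $W=(2p)^d$, $L=\ln(5N)$ and

$$\lambda=\frac1{\sqrt{Wm}},\qquad\theta=\frac{4B}\lambda,\qquad\eta=\frac1{4B}\sqrt{\frac Lm}. \tag{9}$$

**Algorithm 1: SUB-L (one copy, frame $f$)**

1. Before the frame, draw $m$ atoms independently with probabilities $\pi_{f,e}$. Compute the outputs of the drawn block atoms.
2. At time $t$, let $q_t$ be the average output of the drawn atoms.
3. Output $\hat y_t$, the value $q_t+\lambda c_t$ clipped to $[-1,1]$.
4. After the frame, update the probabilities with (5) and (6).

SUB-L predicts without delay. It does not form a coefficient vector.

### E. A greedy algorithm

Now take $B=T$. We say that a frame is *regular*, with constants $\kappa,P\ge1$ and sparsity $k$, if

$$\kappa^{-1}\|\boldsymbol x\|^2\le\|\boldsymbol A\boldsymbol x\|^2\le\|\boldsymbol x\|^2\quad\text{for all $2k$-sparse }\boldsymbol x, \tag{10}$$

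$$|U_{f-a}(\omega)|^2\le PT\quad\text{for all }\omega\text{ and }0\le a<n. \tag{11}$$

These conditions involve only the input. We use a form of the sparse Fourier transform [14], [15], proved in Appendix A for completeness.

*Lemma 1:* Let $\operatorname{av}|F|^2\le1$ and let the values $g_l=\operatorname{av}F(\omega)\zeta^{\omega l}$ be real. For $0<\rho\le1$, one can compute a list of estimates $\tilde g_l$, taken as zero outside the list, such that $\max_l|\tilde g_l-g_l|\le\rho$ with probability at least $1-N^{-4}$. This takes $O(\rho^{-2}\log^4N)$ operations and evaluations of $F$. ■

Apply the lemma to $F=\hat r\,\overline{U_{f-a}}/(\sqrt{PT}\|\boldsymbol r\|)$, with accuracy $\rho/\sqrt P$, for every block. By (3) and (11), this yields a sparse vector $\tilde{\boldsymbol g}$ with

$$\|\tilde{\boldsymbol g}-\boldsymbol A^T\boldsymbol r\|_\infty\le\rho\|\boldsymbol r\|. \tag{12}$$

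**Algorithm 2: SUB-G (frame $f$, executed during frame $f+1$)**

1. Set $\boldsymbol x=0$ and repeat steps 2 and 3 $K$ times.
2. Compute $\boldsymbol r=\boldsymbol b-\boldsymbol A\boldsymbol x$, its DFT, and $\tilde{\boldsymbol g}$ as in (12). Stop if $\boldsymbol r=0$.
3. Set $\boldsymbol x$ to $\boldsymbol x+\tilde{\boldsymbol g}/2$, keeping only the $k$ entries of largest magnitude.

### F. Complexity

For SUB-L, assume $m\le N$. At the drawn bin, the values $G_{f,a}(\omega)$ for all $a$ form a correlation of two sequences indexed by frames. An FFT computes them in $O((n+m)\log N)$ operations. Each of the $m$ drawn block atoms needs $O(mB+B\log B)$ operations. The short gains, the update (6) and the draws need $O((B+n+m)\log N)$. All this is spread over the idle frame.

Since $p$ is even, the integrand in (7) is a trigonometric polynomial. At level $\ell$, FFTs of size $O(p\beta^\ell)$ give the gradient exactly on a whole child. This work is spread over the preceding child, whose residual is not needed. Hence

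$$R_{\rm L}=O\Big(\frac{N\log N}{B^2}+m^2+d\beta\log^2N\Big). \tag{13}$$

An iteration of SUB-G needs $O(kT+T\log T)$ operations for the residual and $O(nP\rho^{-2}\log^4N)$ for the search. Including the filtering with the previous estimate,

$$R_{\rm G}=O\Big(K\Big(k+\log N+\frac{PN\log^4N}{\rho^2T^2}\Big)\Big). \tag{14}$$

### G. Convergence

The first result needs no statistical model, persistence of excitation or spectral condition.

*Theorem 1:* Let $u_t,y_t\in[-1,1]$ be arbitrary sequences, fixed in advance. On every epoch, SUB-L satisfies

$$\mathrm E\,\frac1T\sum_t(y_t-\hat y_t)^2\le\min_{\|\boldsymbol h\|_1\le1}\frac1T\sum_t\big(y_t-(h*u)_t\big)^2+38\sqrt{\frac{W+L}m}, \tag{15}$$

where the expectation is over the draws of the algorithm. ■

The minimizer may change from epoch to epoch, so (15) is also a tracking result. If $|y_t|\le\Lambda$, scaling $y$ gives the same statement for $\|\boldsymbol h\|_1\le\Lambda$, with the last term multiplied by $\Lambda^2$.

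*Theorem 2:* Let $0<\varepsilon\le1$, $k=\lceil66\kappa^2s\rceil$, $\rho^2=\varepsilon/(40\kappa k)$ and $K\le N$. On a regular frame, for every desired signal, the output of SUB-G satisfies

$$J(\boldsymbol x)\le(1+\varepsilon)J_s+e^{-K/(16\kappa)}J(0) \tag{16}$$

with probability at least $1-N^{-2}$. ■

*Theorem 3:* Let $u$ be white Gaussian with unit variance. Suppose that $y_t=(h*u)_t+v_t$ on a frame, where $\boldsymbol h$ is $s$-sparse and $v$ is independent white Gaussian noise of variance $\sigma^2$. For every $c>0$ there is a constant $C$ with the following property. If

$$Cs\log^4N\le T\le N,\qquad R\ge Cs\Big(\log^2N+\frac{N\log^6N}{T^2}\Big),$$

then SUB-G can be run with $R$ operations per sample so that, with probability $1-O(N^{-2})$,

$$\|\boldsymbol x-\boldsymbol h\|^2\le C\sigma^2s\Big(\frac{\log N}T+\frac{N\log^6N}{RT^2}\Big)+N^{-c}\|\boldsymbol h\|^2. \tag{17}$$

The algorithm does not use $\sigma$. ■

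The estimate is available at most $3T$ samples after a change of the channel. No separation or minimum size of the taps is assumed. The first term in (17) is, up to $\log N$, the error of LS with known support. The second term is the price of limited computation, and it decays as $1/T^2$.

### H. Choice of parameters

For SUB-L, take $\beta=2^{\lceil\sqrt{\log_2N}\rceil}$. Then $d\le\sqrt{\log_2N}$, and $W+L$ is at most some $V_0=2^{O(\sqrt{\log N}\log\log N)}$. Given $\varepsilon$ and a target time $T$, take $m=\lceil38^2V_0/\varepsilon^2\rceil$ and the largest $B=\beta^d$ with $2mB\le T$. Since $B\ge T/(2m\beta)$, relations (13) and (15) give the following.

*Corollary 1:* There is $V=2^{O(\sqrt{\log N}\log\log N)}$ such that, for $0<\varepsilon\le1$ and $V/\varepsilon^2\le T\le N$, SUB-L has epochs of length at most $T$, excess error at most $\varepsilon$ in (15), and

$$R\le V\varepsilon^{-4}\big(1+N/T^2\big). \tag{18}$$

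■

For SUB-G, the choice $T\approx\sqrt N$ makes the search cost, up to logarithmic factors and $1/\varepsilon$, as small as that of running a known $s$-tap filter.

## IV. Lower bounds

*Filters with local memory.* Suppose that the channel is zero before time 1. We call a filter *$T$-local* if it works as follows at the times $1,\dots,T$.

- It receives $u_t$ and $y_t$ as they arrive. Its computation and its random draws are free.
- Everything that it knows about earlier inputs is stored in cells. Each cell holds a fixed function of at most $T$ consecutive input samples.
- It reads at most $RT$ cells. The addresses may depend on everything seen so far.

This model allows delay lines, decimated signals, FIR filter banks and short-time transforms, of span at most $T$. SUB-L is $T$-local on each epoch. SUB-G is $3T$-local for the first complete frame after the change. Put $\nu=\lfloor(N-1)/(2T)\rfloor$.

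*Theorem 4:* Let $\nu\ge1$, let $u$ consist of independent uniform signs, and let $y_t=u_{t-j}$ with $j$ uniform in $\{2T,4T,\dots,2\nu T\}$. Every $T$-local predictor satisfies

$$\mathrm E\,\frac1T\sum_{t=1}^T(y_t-\hat y_t)^2\ge1-\frac{RT}\nu.$$

■

Here the minimum (1) is zero. So an excess error of $1/2$ already needs $R=\Omega(N/T^2)$. For fixed $\varepsilon$, the bound (18) is thus optimal among local filters up to the factor $V$. Some restriction on memory is necessary in this example, since a hash table of past input windows would reveal a single noiseless tap.

*Theorem 5:* Take the Gaussian model of Theorem 3, with $\sigma>0$, $R\ge1$ and $N\ge32sT$. Let a $T$-local filter have at most $2^w$ cells of $w$ bits each. There is an $s$-sparse $\boldsymbol h$ for which its estimate at time $T$ satisfies, with probability at least $1/7$,

$$\|\boldsymbol x-\boldsymbol h\|^2\ge2^{-17}\,\frac{\sigma^2sN}{wRT^2}. \tag{19}$$

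■

For SUB-G, $w=O(\log N)$ suffices. Indeed, rounding the stored samples and DFT values perturbs $\boldsymbol A\boldsymbol h$ by $N^{-c'}\|\boldsymbol h\|$ and $\boldsymbol A^T\boldsymbol r$ by $N^{-c'}\|\boldsymbol r\|$, with $c'$ any desired constant. The proofs of Theorems 2 and 3 absorb these errors.

The error $\sigma^2s/T$ is unavoidable in the minimax sense even with known support. It dominates (19) when $N<32sT$ and $R\ge s$. Hence, in the range of Theorem 3, the best error of local filters is $\sigma^2s\,(1/T+N/(RT^2))$, up to logarithmic factors and the last term in (17).

*Unrestricted filters.* The Strong Exponential Time Hypothesis (SETH), in its randomized form, says that for each $\delta>0$ there is a clause width for which satisfiability with $n$ variables needs time $2^{(1-\delta)n}$. The next result holds for a word RAM that starts with empty memory and may organize it in any way.

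*Theorem 6:* Assume randomized SETH. Fix $0<\alpha<1/2$, $\delta>0$ and an integer $k\ge1$, and let $T=\Theta(N^\alpha)$. There is $\varepsilon>0$ such that no filter with $R=O(N^{1-\delta}/T^2)$ has the following guarantee. On every frame that is regular with $\kappa=2$, $P=O(\log N)$ and sparsity $k$, for every desired signal, it outputs before the end of the next frame a $k$-sparse $\boldsymbol x$ with

$$J(\boldsymbol x)\le J_1+\varepsilon J(0) \tag{20}$$

with probability at least $2/3$. ■

By Theorem 2, SUB-G attains (20) with $k=264$ and $O(N\log^5N/T^2)$ arithmetic operations per sample, for every fixed $\varepsilon$.

## V. Conclusions

We have shown that the search for the taps of a sparse FIR filter can be done with about $N/T^2$ operations per sample. This holds for prediction of arbitrary bounded signals, and for sparse LS with regular inputs. The cost is optimal, up to factors $N^{o(1)}$ at fixed accuracy, for filters with local memory. Under SETH it is also optimal for unrestricted sparse LS.

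The results are asymptotic. We have not optimized the constants, analyzed finite-precision arithmetic in full, or run simulations. We do not know the best power of $\varepsilon$ in (18), and we have no lower bound for prediction with unrestricted memory.

## Appendix A. Proofs of convergence

We first show that (8) controls the spectral peaks.

*Lemma 2:* For every residual $\boldsymbol r$ on a frame,

$$\tfrac14\max_\omega|\hat r(\omega)|^2\le\Phi(\boldsymbol r)\le\sum_tc_tr_t+W\|\boldsymbol r\|^2. \tag{21}$$

*Proof.* The polynomial $(\mathcal F\boldsymbol r)^{p/2}$ has at most $pB/2\le2^p$ coefficients. By the Cauchy–Schwarz and Parseval relations, $\sup|\mathcal F\boldsymbol r|^p\le2^p\Phi(\boldsymbol r)^{p/2}$. This is the first inequality.

Next, for sequences $S,Z$ with disjoint supports,

$$\Phi(S+Z)\le\Phi(S)+\nabla\Phi(S)^TZ+(p-1)\Phi(Z). \tag{22}$$

This is the smoothness of $L^p$ [17]. It is trivial for $S=0$. Otherwise, $\psi(\tau)=\frac1{2\pi}\int|\mathcal F(S+\tau Z)|^p$ is positive, and Hölder's inequality gives $\psi''\le p(p-1)\psi^{1-2/p}\Phi(Z)$. Hence

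$$(\psi^{2/p})''\le\tfrac2p\,\psi^{2/p-1}\psi''\le2(p-1)\Phi(Z),$$

and (22) follows by integration.

Let $I$ be an interval of level $\ell$, with children $I_i$. Since $\Phi$ is a squared norm, $\Phi(\boldsymbol r_I)$ is at most twice the sum of its values on the even and on the odd children. Add the children of each parity one at a time, using (22). We obtain

$$\Phi(\boldsymbol r_I)\le2\sum_{t\in I}[\nabla\Phi(S_{t,\ell})]_t\,r_t+2p\sum_i\Phi(\boldsymbol r_{I_i}).$$

At level zero, $\Phi$ is the square of the sample. Unrolling the recursion gives the second inequality. ■

*Proof of Theorem 1.* It suffices to treat one copy. Parseval's relation and $|H_{f,a}|\le1$ give

$$\operatorname{av}|U_g|^2\le2B,\qquad\|\boldsymbol o_{f,e}\|^2\le2B,\qquad\|\boldsymbol r_f\|^2\le4B.$$

Let $\boldsymbol o_f^*$ be the output of a fixed filter $\boldsymbol h$ with $\|\boldsymbol h\|_1\le1$. By convexity,

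$$\|\boldsymbol r_f\|^2-\|\boldsymbol y_f-\boldsymbol o_f^*\|^2\le2\boldsymbol r_f^T(\boldsymbol o_f^*-\hat{\boldsymbol y}_f). \tag{23}$$

The right side is affine in $\boldsymbol h$. So we need only bound its expected sum when $\boldsymbol h$ is a single tap $\pm1$ at some lag $j$.

Let $e^*$ be the corresponding short atom if $j<2B$, and the atom of block $a=\lfloor j/B\rfloor$ otherwise. Put $\bar{\boldsymbol o}_f=\sum_e\pi_{f,e}\boldsymbol o_{f,e}$. We split

$$\boldsymbol o_f^*-\hat{\boldsymbol y}_f=(\boldsymbol o_f^*-\boldsymbol o_{f,e^*})+(\boldsymbol o_{f,e^*}-\bar{\boldsymbol o}_f)+(\bar{\boldsymbol o}_f-\boldsymbol q_f)+(\boldsymbol q_f-\hat{\boldsymbol y}_f).$$

*i) The atom against the tap.* This term is zero for a short atom. For a block atom, put $C_f=\hat r_f\overline{U_{f-a}}$. By Parseval's relation,

$$\gamma_{f,a}=\operatorname{av}\operatorname{Re}\big(H_{f,a}\overline{C_f}\big). \tag{24}$$

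By (3), $\sum_f\boldsymbol r_f^T\boldsymbol o_f^*\le\operatorname{av}|\sum_fC_f|$. The function $\Psi(G)=\sqrt{|G|^2+\theta^2}$ satisfies, by concavity of the square root,

$$\Psi(G_{f,a}+C_f)\le\Psi(G_{f,a})+\operatorname{Re}\big(H_{f,a}\overline{C_f}\big)+\frac{|C_f|^2}{2\theta}.$$

Also $\Psi(0)=\theta$ and $\Psi(G)\ge|G|$. Lemma 2 gives $\operatorname{av}|C_f|^2\le8B\,\Phi(\boldsymbol r_f)$. Summing over $f$ and averaging over $\omega$,

$$\sum_f\boldsymbol r_f^T(\boldsymbol o_f^*-\boldsymbol o_{f,e^*})\le\theta+\frac{4B}\theta\sum_f\Phi(\boldsymbol r_f). \tag{25}$$

*ii) The probabilities.* Condition on everything that precedes the draw of $\omega$. By (24), the estimate (5) has mean $\gamma_{f,a}$. Its second moment is at most $\|\boldsymbol r_f\|^2\operatorname{av}|U_{f-a}|^2\le8B^2$. The same bound holds for the short atoms.

For every real $x$ we have $x-x^2\le\ln(1+x+x^2)$, and $\ln(1+z)\le z$ for $z>-1$. Put $x_{f,e}=\eta\tilde\gamma_{f,e}$. Comparing the unnormalized weight of $e^*$ in (6) with the sum of all weights gives

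$$\sum_f(x_{f,e^*}-x_{f,e^*}^2)\le L+\sum_f\sum_e\pi_{f,e}(x_{f,e}+x_{f,e}^2).$$

Taking expectations,

$$\mathrm E\sum_f\boldsymbol r_f^T(\boldsymbol o_{f,e^*}-\bar{\boldsymbol o}_f)\le\frac L\eta+16\eta mB^2=8B\sqrt{Lm}. \tag{26}$$

*iii) The drawn atoms.* The vector $\boldsymbol q_f$ averages $m$ conditionally independent vectors with mean $\bar{\boldsymbol o}_f$. Hence $\mathrm E\|\bar{\boldsymbol o}_f-\boldsymbol q_f\|^2\le2B/m$. By the Cauchy–Schwarz inequality,

$$\mathrm E\sum_f\boldsymbol r_f^T(\bar{\boldsymbol o}_f-\boldsymbol q_f)\le3B\sqrt m. \tag{27}$$

*iv) The correction.* Clipping is the projection on $[-1,1]$, which contains $y_t$. Therefore $r_t(q_t+\lambda c_t-\hat y_t)\le0$. By Lemma 2,

$$\sum_f\boldsymbol r_f^T(\boldsymbol q_f-\hat{\boldsymbol y}_f)\le-\lambda\sum_f\Phi(\boldsymbol r_f)+4\lambda WmB. \tag{28}$$

Since $\lambda=4B/\theta$, the terms containing $\Phi$ in (25) and (28) cancel. The remaining terms of these two bounds add to $8B\sqrt{Wm}$. Insert all four bounds in (23) and divide by $mB$. The excess error is at most $(16\sqrt W+16\sqrt L+6)/\sqrt m$, which proves (15). ■

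*Proof of Lemma 1.* If $\rho^{-2}>M$, use a full FFT. Otherwise, let $Q$ be the smallest power of two with $Q\ge16\pi^2(1+\log_2M)/\rho^2$. Draw $\omega_0\in\mathbb Z_M$ and an odd $\xi\in\mathbb Z_M$ uniformly. One FFT of size $Q$ gives, for all $q\in\mathbb Z_Q$,

$$Z_q(\omega_0)=\frac1Q\sum_{i=0}^{Q-1}F(\omega_0+\xi i)\,e^{2\pi\mathrm iqi/Q}=\sum_lg_l\,\zeta^{-\omega_0l}D\Big(\frac qQ-\frac{\xi l}M\Big),$$

where $D(x)=Q^{-1}\sum_{i<Q}e^{2\pi\mathrm ixi}$.

Fix $l$ and choose $q$ with $q/Q$ nearest to $\xi l/M$ modulo 1. The factor $D$ in term $l$ then has magnitude at least $2/\pi$. In term $l'\ne l$ it has magnitude at most $\min\{1,1/(Q\Delta)\}$, where $\Delta$ is the distance from $\xi(l-l')/M$ to the integers.

Modulo 1, the number $\xi(l-l')/M$ is uniform on the odd multiples of a negative power of two. Thus $\Pr(\Delta\le x)\le4x$, and the mean of $|D|^2$ in term $l'$ is at most $8/Q$. Averaging over $\omega_0$ removes cross terms, and $\sum_lg_l^2\le1$. So the sum of all terms $l'\ne l$ has mean square at most $8/Q$.

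Suppose that $|g_l|>\rho$. Use the offsets $\omega_0$ and $\omega_0+M/2^v$, $1\le v\le\log_2M$. By Markov's inequality, with probability at least $1/2$ the other terms are at most half of term $l$ at all these offsets. Then the phase of $Z_q(\omega_0+M/2^v)/Z_q(\omega_0)$ is within $\pi/3$ of $-2\pi l/2^v$. These phases determine the bits of $l$, starting from the least significant one.

Decode every $q$ in this way and repeat $O(\log N)$ times. The resulting list contains all $l$ with $|g_l|>\rho$, except with probability $N^{-4}/2$.

For a listed $l$, divide $Z_q(\omega_0)$ by the known factor of $g_l$, using a fresh pair $(\omega_0,\xi)$ shared by the whole list. The mean square error is at most $2\pi^2/Q\le\rho^2/16$. The median of the real parts of $O(\log N)$ such estimates is within $\rho$ for all listed $l$, except with probability $N^{-4}/2$. The total cost is $O(Q\log^3N)$. ■

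*Proof of Theorem 2.* Lemma 1 is used at most $nK\le N^2$ times. So (12) holds in all iterations with probability at least $1-N^{-2}$.

Consider one iteration, from $\boldsymbol x$ to $\boldsymbol x^+$. Put $\Delta=\rho\|\boldsymbol r\|$ and

$$\Gamma(\boldsymbol p)=\|\boldsymbol p-\boldsymbol x\|^2-\tilde{\boldsymbol g}^T(\boldsymbol p-\boldsymbol x).$$

The vector $\boldsymbol x^+$ minimizes $\Gamma$ over $k$-sparse vectors. Since $\boldsymbol x^+-\boldsymbol x$ is $2k$-sparse, (10) and (12) give

$$J(\boldsymbol x^+)\le J(\boldsymbol x)+\Gamma(\boldsymbol x^+)+k\Delta^2. \tag{29}$$

Let $\boldsymbol z$ attain $J_s$ and put $\vartheta=1/(8\kappa)$. We construct a random $k$-sparse $\boldsymbol p$ with

$$\mathrm E\,\boldsymbol p=\boldsymbol x+\vartheta(\boldsymbol z-\boldsymbol x),\qquad\mathrm E\|\boldsymbol p-\boldsymbol x\|^2\le2\vartheta^2\|\boldsymbol z-\boldsymbol x\|^2.$$

If the two supports together have at most $k$ elements, take the stated mean itself. Otherwise, the set $Y=\operatorname{supp}\boldsymbol x\setminus\operatorname{supp}\boldsymbol z$ has more than $k-s$ elements. In the stated mean, set $s$ uniformly chosen entries of $Y$ to zero, and multiply the other entries of $Y$ by $|Y|/(|Y|-s)$. The mean is preserved. The total variance is at most

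$$\frac s{k-2s}\|\boldsymbol x_Y\|^2\le\vartheta^2\|\boldsymbol z-\boldsymbol x\|^2,$$

as required.

Again by (10) and (12),

$$-\tilde{\boldsymbol g}^T(\boldsymbol z-\boldsymbol x)\le J_s-J(\boldsymbol x)-\frac{\|\boldsymbol z-\boldsymbol x\|^2}{2\kappa}+\sqrt{2k}\,\Delta\|\boldsymbol z-\boldsymbol x\|.$$

The last term is at most $\|\boldsymbol z-\boldsymbol x\|^2/(4\kappa)+2\kappa k\Delta^2$. It follows that

$$\Gamma(\boldsymbol x^+)\le\mathrm E\,\Gamma(\boldsymbol p)\le\vartheta\big(J_s-J(\boldsymbol x)\big)+k\Delta^2/4.$$

Since $\Delta^2=2\rho^2J(\boldsymbol x)$, relation (29) becomes

$$J(\boldsymbol x^+)\le(1-\vartheta+\vartheta\varepsilon/2)J(\boldsymbol x)+\vartheta J_s.$$

Iterating and using $1/(1-\varepsilon/2)\le1+\varepsilon$ gives (16). ■

*Proof of Theorem 3.* We use [19, Th. 4.1]. Take $T$ fixed rows of a circulant matrix of order $N'$ with independent standard Gaussian generators, and divide by $\sqrt T$. With probability at least $1-\delta$, the squared norm of every $k'$-sparse vector is preserved within a factor $1\pm1/3$, provided that

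$$T\ge C_0k'\max\{\log^2k'\log^2N',\ \log(1/\delta)\}.$$

Our $\boldsymbol A$ consists of columns of such a matrix, with $N'=N+T-1$. After scaling $u$ and $y$ by $\sqrt3/2$, condition (10) therefore holds with $\kappa=2$ and $k=264s$. Let $\boldsymbol v=\boldsymbol b-\boldsymbol A\boldsymbol h$. Gaussian tail bounds give (11) with $P=O(\log N)$, and

$$\|\boldsymbol v\|^2\le2\sigma^2,\qquad\|\boldsymbol A^T\boldsymbol v\|_\infty^2=O(\sigma^2\log N/T).$$

All these events hold with probability $1-O(N^{-2})$.

Take $K=O(\log N)$ such that $e^{-K/32}\le N^{-c-2}$. By (14), the budget allows $\varepsilon=O(sN\log^6N/(RT^2))$, with $\varepsilon\le1$. Put $\boldsymbol d=\boldsymbol x-\boldsymbol h$. From (16) and $J_s\le J(\boldsymbol h)$,

$$\tfrac12\|\boldsymbol d\|^2\le\|\boldsymbol A\boldsymbol d\|^2\le2\sqrt{2k}\,\|\boldsymbol A^T\boldsymbol v\|_\infty\|\boldsymbol d\|+\varepsilon\|\boldsymbol v\|^2+N^{-c-2}\|\boldsymbol b\|^2.$$

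Solving for $\|\boldsymbol d\|$ and using $\|\boldsymbol b\|^2\le2\|\boldsymbol h\|^2+2\|\boldsymbol v\|^2$ gives (17). ■

## Appendix B. Proofs of the lower bounds

For $1\le a\le\nu$, let *window $a$* be the vector $(u_{t-2aT})_{t=1}^T$. The windows precede time 1 and are separated by $T$ samples. So each cell depends on at most one window.

*Proof of Theorem 4.* First run the filter with $y$ equal to a sign sequence independent of $u$. In this run $y_t$ is independent of $\hat y_t$, so the expected error per sample is at least 1.

Now choose $a$ uniformly and overwrite window $a$ with $y$. This produces the distribution in the theorem. The two runs coincide unless the first reads a cell depending on window $a$. Conditionally on the first run, this has probability at most $RT/\nu$. ■

*Proof of Theorem 5.* We use the following result [20, eq. (10) and Ths. 4, 5]. Two parties hold vectors $X,Y$ made of independent pairs of standard Gaussian variables with correlation $\varrho$. They interactively exchange a transcript $\Pi$ of $b$ bits. Then, in bits,

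$$D_{\rm KL}\big(P^\varrho_{Y\Pi}\,\|\,P^0_{Y\Pi}\big)\le\varrho^2b. \tag{30}$$

Form $s$ disjoint groups of $g=\lfloor\nu/s\rfloor\ge8$ windows. Note that $sg\ge N/(8T)$. Put

$$q=\frac{4RT}s,\qquad k=\frac{8q}g,\qquad\mu^2=\frac{\sigma^2}{16wk}.$$

In each group choose a window $a$ uniformly and set $h_{2aT}=\mu$. Call a group *correct* if its chosen window is the only one in it with $x_{2aT}\ge\mu/2$. Every incorrect group contributes at least $\mu^2/4$ to the squared error.

Fix a group, and stop the filter if it attempts more than $q$ reads in that group. Let $\mathcal B_a$ be the event that one of the following occurs:

- the filter reads window $a$ more than $k$ times;
- it finishes, and $a$ is the only window of the group with $x_{2aT}\ge\mu/2$.

Let $P_a$ be the law when $a$ is chosen. Let $P_0$ be the law when the contribution of this group to $y$ is replaced by $\mu$ times an independent standard Gaussian vector. This law does not depend on $a$. Since there are at most $q$ reads in the group,

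$$\sum_aP_0(\mathcal B_a)\le q/k+1\le g/4.$$

To compare $P_a$ with $P_0$, give window $a$ to the first party. Give the second party the contribution of the group to $y$ plus the noise, divided by $\sqrt{\mu^2+\sigma^2}$. All other inputs, the other taps and the draws of the filter are independent of this pair, and we condition on them. The correlation satisfies $\varrho^2\le\mu^2/\sigma^2$ under $P_a$ and is zero under $P_0$.

The second party simulates the filter. For a cell depending on window $a$, it sends the address and receives the content. It decides $\mathcal B_a$ after at most $2wk$ bits. By (30) and Pinsker's inequality,

$$|P_a(\mathcal B_a)-P_0(\mathcal B_a)|\le\sqrt{\varrho^2wk}\le1/4.$$

Averaging over $a$, the probability that the group is correct and receives at most $q$ reads is at most $1/2$.

At most $s/4$ groups receive more than $q$ reads. So the expected number of incorrect groups is at least $s/4$. Their number is then at least $s/8$ with probability at least $1/7$. In that case the error is at least $s\mu^2/32$. Since $k\le256RT^2/N$, this gives (19) for the random $\boldsymbol h$, hence for some fixed $\boldsymbol h$. ■

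*Proof of Theorem 6.* We use [21, Th. 4.1]. Under SETH, for each $\delta_0>0$ there is $\varepsilon_0>0$ with the following property. Given two sets of $N_0$ binary vectors of dimension $O(\log N_0)$, approximating their smallest Hamming distance within a factor $1+\varepsilon_0$ needs time $\Omega(N_0^{2-\delta_0})$. The reduction is deterministic, so randomized SETH excludes randomized algorithms as well.

Put $\delta'=\min\{\delta,(1-2\alpha)/(1-\alpha)\}$ and take $\delta_0=\delta'/5$. Choose $0<\vartheta<1$ with $6k\vartheta^{2\varepsilon_0}\le1$. Put $\mu^2=1/(8k)$ and $\varepsilon=\mu^2\vartheta^2/4$. Suppose that a filter has the stated guarantee.

Distance zero is detected by sorting. So it suffices to decide, for each integer $D\ge1$ up to the dimension, whether the smallest distance is at most $D$ or at least $(1+\varepsilon_0)D$. We first do this for one query $q$ and points $p_1,\dots,p_{n-1}$, where $n=N/T$.

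For each $0\le i<T$, draw independently a uniform sign $\varsigma_i$ and a random parity $\chi_i$ with values $\pm1$. The parity includes each coordinate with probability $(1-\vartheta^{1/D})/2$, so that

$$\mathrm E\,\chi_i(p)\chi_i(q)=\vartheta^{\operatorname{dist}(p,q)/D}.$$

Define

$$u_{i-aT}=\varsigma_i\chi_i(p_a)\,e_{a,i}\quad(0\le a\le n),\qquad y_i=\varsigma_i\chi_i(q).$$

Here the $e_{a,i}$ are independent signs. Their mean is $\mu$ for $1\le a<n$ and zero for $a=0,n$. The points $p_0,p_n$ are arbitrary.

In frame 0, the vector $\boldsymbol b$ and all columns of $\boldsymbol A$ have unit norm. Their inner products have the following means.

- Two distinct columns have mean inner product zero, unless their lags agree modulo $T$. In that case its magnitude is at most $\mu^2$.
- The mean of $(\boldsymbol A^T\boldsymbol b)_j$ is $\mu\vartheta^{\operatorname{dist}(p_a,q)/D}$ for $j=aT$, $1\le a<n$. It is zero for the other lags.

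Each inner product is an average of $T$ signs. The variables $(\varsigma_i,\chi_i,e_{\cdot,i})$ are independent over $i$, and each such triple affects at most two of those signs. By the bounded differences inequality, all inner products are within $O(\sqrt{\log N/T})=o(1)$ of their means, with probability $1-o(1)$.

By Gershgorin's theorem, the Gram matrix of any $2k$ columns then has its eigenvalues in $[2/3,4/3]$. Within each frame the inputs are independent uniform signs, so Hoeffding's inequality gives (11) with $P=O(\log N)$. After scaling $u$ and $y$ by $\sqrt3/2$, the frame is regular. This scaling does not change $J(\boldsymbol x)/J(0)$.

If some distance is at most $D$, then (20) gives

$$J(\boldsymbol x)/J(0)\le1-\tfrac34\mu^2\vartheta^2+o(1).$$

If all distances are at least $(1+\varepsilon_0)D$, every $k$-sparse $\boldsymbol x$ has

$$J(\boldsymbol x)/J(0)\ge1-\tfrac32k\mu^2\vartheta^{2+2\varepsilon_0}-o(1)\ge1-\tfrac14\mu^2\vartheta^2-o(1).$$

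Evaluating $J(\boldsymbol x)$, in time $O(kT)$, distinguishes the two cases.

It remains to count operations, ignoring logarithmic factors. Feed the filter the inputs at negative times, with $y=0$. This does not involve $q$ and takes time $O(N^2)=O(n^4)$. For each query, run two more frames and then undo the changes to memory. This takes time $O(T(R+1))=O(n^{1-\delta'})$.

Split the first set into groups of $\Theta(N_0^{1/4})$ points, and query each group with every point of the second set. Repeat the construction $O(\log N_0)$ times and take majorities. The total time is $O(N_0^{2-\delta'/4})$ up to logarithmic factors, which contradicts the choice of $\delta_0$. ■
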